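\documentclass[twocolumn]{autart}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage[fleqn]{amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{asm}{Assumption}

\begin{document}

\begin{frontmatter}

\title{What Can Emerge from Untimed Spikes: Signed and Unsigned Communication in Anonymous Networks of Unknown Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study which collective behaviors can be produced by spikes whose timing carries no information.
The agents are deterministic, have unlimited memory but no clocks, and know only their own type and in-degree.
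They broadcast over a strongly connected balanced digraph of unknown size, and every spike arrives after an arbitrary finite delay with no mark of its sender.
The answer depends on whether spikes have a sign.
With unsigned spikes and finitely many types, all of them present, a function of the population is computable if and only if it is a single weighted vote with two outcomes, ties being settled by further weights.
Neither the average nor the median can then be approximated with arbitrary accuracy.
With signed spikes and countably many types, one protocol falls silent after finitely many spikes and leaves every agent with all that it could learn from unlimited synchronous broadcasts, including the exact proportions of the types.
Signed spikes also carry dynamics.
With one signed channel per state component and with decreasing amplitudes and step lengths, agents with globally Lipschitz vector fields converge to one exact solution of the blended dynamics, time being read from their own spike counts.
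This needs neither a stability assumption nor a gain tuned to the graph.
The distributed median problem illustrates all three results.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A group of dissimilar agents can do things that none of its members does alone, and nervous systems achieve this by exchanging spikes.
A spike is a very poor message.
It has no payload, it need not reveal its sender, and its timing is only as reliable as the delay of the medium through which it travels.

In control theory, emergence is described by the blended dynamics~\cite{kim,leeshim}.
If $N$ agents $\dot x_i=f_i(t,x_i)$ are joined by strong diffusive coupling, then, under a stability assumption, they approximately follow
\begin{equation}\label{eq:blended}
\dot s=\bar f(t,s):=\frac1N\sum_{i=1}^N f_i(t,s).
\end{equation}
Jang, Song, Lee, and Shim~\cite{jang} showed that this remains true when the coupling is carried by the signed spikes of the integrate-and-fire device of~\cite{petri}.
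In their network an agent knows its in-degree and adds up the spikes it hears, without regard to their origin.
They ask in general which collective behaviors spikes can produce, by what mechanism, and under which conditions.

Their theorem gives one sufficient condition, and it draws on four resources: immediate delivery, a common time scale, a gain chosen according to the graph, and the sign of a spike.
The first of these matters even for real-valued messages.
Jeong, Lee, and Shim~\cite{jeong} show that constant delays rescale the vector field in~\eqref{eq:blended}, and they leave time-varying delays and noncontractive dynamics for future work.
Here we remove the first three resources and ask: \emph{what can still emerge, and how much of it is owed to the sign?}
Our agents are deterministic and anonymous, act only when a spike arrives, and have no bound on $N$.
Spikes are never lost, but they may be delayed and reordered arbitrarily.
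As in~\cite{jang}, the graph is strongly connected and balanced.

Our main result concerns unsigned spikes.
Suppose that there are finitely many types of agents and that each type is present.
Theorem~\ref{thm:unsigned} states that the network can compute a function of its population if and only if that function is a \emph{weighted vote}: each type has a weight, the outcome is the sign of the average weight, and ties are settled by further weights.
In other words, the network can tell in which direction~\eqref{eq:blended} drifts for one choice of constant vector fields, and it can compute no other function of its population.
Averaging is a design choice in blended dynamics theory, but here it is forced on every protocol.
For example, no protocol estimates the average of inputs in $\{0,1\}$ with worst-case error below $1/4$, the error that a majority vote already attains.

The sign removes this obstruction.
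For countably many types, Theorem~\ref{thm:signed} gives one signed protocol that stops after finitely many spikes and tells each agent everything that unlimited synchronous broadcasts could tell it.
In particular, the agents learn the exact proportions of the types.
Thus two kinds of spikes compute as many functions of the population as any larger alphabet does, while one kind computes only votes.

Signed spikes can also carry whole trajectories for arbitrary real data.
We give a self-timed version of the coupling in~\cite{jang}, with decreasing amplitudes and step lengths.
For globally Lipschitz vector fields, Theorem~\ref{thm:dynamic} shows that after $j$ spikes per channel every agent is within $O(j^{-1/4})$ of a common exact solution of~\eqref{eq:blended}.
The blended dynamics need not be stable.
Its time variable is not physical time but a slowly growing function of the agent's own spike count.

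Several lines of earlier work are close to ours.
Hendrickx, Olshevsky, and Tsitsiklis~\cite{hot} proved that anonymous agents can compute only functions of proportions, and that unlimited memory gives all of them.
Their agents use synchronous rounds and distinguish their links.
The general limits of anonymous computation are expressed by views~\cite{yk,norris,bv}, and one-bit broadcasts in synchronous rounds are studied in~\cite{blanc,onebit}.
In the content-oblivious model, arbitrarily delayed pulses can simulate any algorithm on a $2$-edge-connected network with a leader~\cite{censor}; see~\cite{chalopin,frei} for recent developments.
There, however, a node chooses the link on which it sends and sees the link on which it receives, so that the link serves as an alphabet.
Broadcast spikes offer no such possibility, and we know of no earlier characterization for them.
Our proofs use the least action principle of chip-firing and abelian networks~\cite{bjorner,bond}.
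Other borrowed ideas are credited where they appear.

Section~2 sets up the model.
Section~3 treats unsigned spikes, signed spikes, and the self-timed coupling.
Section~4 applies the results to the median solver simulated in~\cite{jang}, and Section~5 closes with open questions.

\textbf{Notation:}
Inequalities between vectors are entrywise, as are the maps $\relu(x):=\max(0,x)$ and $\sat(x):=\max(-1,\min(1,x))$.
We write $\one$ for a vector of ones, $\|\cdot\|$ for the maximum norm, and $\|\cdot\|_2$ for the Euclidean norm and its induced norm.
The \emph{lexicographic sign} of a vector is the sign of its first nonzero entry, and it is zero for the zero vector.
An $N\times N$ matrix acts on stacked vectors in $\R^{nN}$ through its Kronecker product with $I_n$.

\section{Preliminaries}

\subsection{Networks}

A \emph{network} is a strongly connected digraph $\cG=(\cN,\mathcal E)$ with $N\ge3$ agents and no self-loops, in which each agent $i$ has a \emph{type} $c_i\in\cC$.
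The type stands for the agent's private data, such as its vector field.
Let $\cN_i:=\{p:(p,i)\in\mathcal E\}$ and $d_i:=|\cN_i|$, and define the Laplacian by $(\cL a)_i:=d_ia_i-\sum_{p\in\cN_i}a_p$.
A connected undirected graph is regarded as a digraph with edges in both directions.

\begin{asm}\label{asm:graph}
The network is balanced: the out-degree of each agent equals its in-degree, so that $\one^\top\cL=0$.
\end{asm}

Under this assumption there is $\lambda_2>0$ such that $z^\top\cL z\ge\lambda_2\|z\|_2^2$ whenever $\one^\top z=0$.
Consequently each entry of $e^{-t\cL}x$ tends to the average of the entries of $x$~\cite{olfati}.

\begin{lem}\label{lem:spread}
Under Assumption~\ref{asm:graph}, every $a\in\R^N$ satisfies
\[
\max_i a_i-\min_i a_i\le N\sum_i\relu\bigl((\cL a)_i\bigr).
\]
Moreover, $\cL a=g$ has a solution whenever $\one^\top g=0$.
\end{lem}

\begin{pf}
Let $\theta<\theta'$ be consecutive values among the entries of $a$, and let $S:=\{i:a_i\ge\theta'\}$.
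Since $d_i$ is also the out-degree,
\[
\sum_{i\in S}(\cL a)_i=\sum_{\substack{(p,i)\in\mathcal E\\ p\in S,\ i\notin S}}a_p-\sum_{\substack{(p,i)\in\mathcal E\\ p\notin S,\ i\in S}}a_p .
\]
The two sums on the right have the same positive number of terms, so their difference is at least $\theta'-\theta$.
There are fewer than $N$ such gaps, which proves the inequality.
It follows that $\cL$ has rank $N-1$, so its range is $\{g:\one^\top g=0\}$.
\hfill$\square$
\end{pf}

\subsection{Untimed spike protocols}

Spikes come in $r$ \emph{kinds}.
They are \emph{unsigned} if $r=1$ and \emph{signed} if $r=2$.
When an agent emits a spike, one copy is placed on each of its outgoing edges.
When a copy is delivered, the receiver learns its kind and nothing else.

An agent acts once at the start and once after each arrival.
On each occasion it emits finitely many spikes and sets an output, which it keeps until it acts again.
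A \emph{protocol} specifies these actions as functions of the agent's type, its in-degree, and the sequence of kinds it has received.
Memory and local computation are unrestricted.
An \emph{execution} consists of the initial actions followed by any finite or infinite sequence of deliveries in which every emitted copy is delivered exactly once.
No order is imposed on the deliveries, even along a single edge.

The \emph{population} of a network is the vector $u=(u_c)_{c\in\cC}$ that counts its agents of each type.
A \emph{task} is a map $\Phi$ into a metric space, defined on a set of populations that is closed under addition.
Consider a class of networks whose populations lie in that set.
A protocol \emph{computes $\Phi$ within $\delta$} on the class if, in every execution on every such network, the distance from each agent's output to $\Phi(u)$ has upper limit at most $\delta$.
For $\delta=0$ we say that it \emph{computes} $\Phi$.
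It does so \emph{quiescently} if, in addition, all these executions are finite.
The agents are not required to know that they have finished.

Every task that is computable on undirected rings, with any number of kinds, is \emph{frequency-based}:
\begin{equation}\label{eq:frequency}
\Phi(ku)=\Phi(u),\qquad k=1,2,\dots
\end{equation}
Indeed, an execution on a ring can be copied onto the ring that repeats the same sequence of types $k$ times.
This argument is taken from~\cite[Theorem~3.1]{hot}.

\subsection{Counting protocols}

In a \emph{counting protocol}, an agent of type $c$ and in-degree $d$ that has received the vector $m\in\Z_{\ge0}^r$ of spike counts has emitted $F_{c,d}(m)\in\Z_{\ge0}^r$ spikes in total, where $F_{c,d}$ is nondecreasing.
\emph{Every unsigned protocol is a counting protocol}, and its outputs are functions of $(c,d,m)$, because a sequence of unsigned spikes is determined by its length.

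We abbreviate $F_{c_i,d_i}$ to $F_i$ and extend it to infinite counts by monotone limits.
A family $\bar\nu=(\bar\nu_i)_{i\in\cN}$ of count vectors, possibly with infinite entries, is a \emph{supersolution} if
\begin{equation}\label{eq:super}
F_i\Bigl(\sum_{p\in\cN_i}\bar\nu_p\Bigr)\le\bar\nu_i,\qquad i\in\cN .
\end{equation}
The iteration
\begin{equation}\label{eq:iteration}
\nu_i(0):=0,\qquad \nu_i(l+1):=F_i\Bigl(\sum_{p\in\cN_i}\nu_p(l)\Bigr)
\end{equation}
is nondecreasing, and we denote its limit by $\nu^*$.
The next lemma is the least action principle~\cite{bond} in the form that we need.

\begin{lem}\label{lem:least}
In every execution of a counting protocol, agent $i$ emits $\nu_i^*$ spikes in total.
The family $\nu^*$ satisfies~\eqref{eq:super} with equality, and $\nu^*\le\bar\nu$ for every supersolution $\bar\nu$.
\end{lem}

\begin{pf}
Let $\bar\nu$ be a supersolution.
Induction on $l$ gives $\nu(l)\le\bar\nu$.
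Induction on the deliveries shows that the emitted counts never exceed $\bar\nu$, since an agent cannot have received more than its in-neighbors have emitted.
Passing to the limit in~\eqref{eq:iteration} shows that $\nu^*$ satisfies~\eqref{eq:super} with equality.
So do the totals of any execution, because every copy is delivered.
Hence each of these two families bounds the other.
\hfill$\square$
\end{pf}

\section{Emergent behavior via untimed spikes}

\subsection{Tests}

An emitted spike cannot be withdrawn, and an agent never knows whether more spikes are on their way.
Our quiescent protocols therefore reserve a window of spike counts for each hypothesis about the network.
An agent that rejects the hypothesis fires past the window, and this forces all other agents to follow it.

A \emph{test} consists of integers $D\ge1$ and $K\ge0$ and nondecreasing maps
\[
T_{c,d}:\Z_{\ge0}^r\to\{0,\dots,K\}^r\cup\{\top\}.
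\]
The symbol $\top$ means rejection and is larger than every vector.
By convention, $T_{c,d}(m)=\top$ whenever $d>D$ or an entry of $m$ exceeds $dK$.
A network \emph{passes} the test if there are $\nu_i\in\{0,\dots,K\}^r$ with
\begin{equation}\label{eq:pass}
T_{c_i,d_i}\Bigl(\sum_{p\in\cN_i}\nu_p\Bigr)\le\nu_i,\qquad i\in\cN .
\end{equation}
In that case~\eqref{eq:pass} can be met with equality, since replacing $\nu$ repeatedly by the left-hand side gives a nonincreasing sequence of solutions.

\begin{lem}\label{lem:tests}
Let $T^1,T^2,\dots$ be tests for $r$ kinds of spikes, with parameters $(D_j,K_j)$, and put $H_j:=\sum_{l<j}(D_lK_l+1)$.
There is a protocol with $r$ kinds of spikes that has the following properties on every network passing at least one of the tests.
If $T^J$ is the first test passed, then
\begin{enumerate}
\item[(i)] each agent emits fewer than $H_{J+1}$ spikes of each kind;
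\item[(ii)] the last output of each agent is $J$;
\item[(iii)] the final emitted counts are $H_J\one+\nu_i$, where $\nu$ satisfies~\eqref{eq:pass} for $T^J$ with equality.
\end{enumerate}
\end{lem}

\begin{pf}
An agent with received counts $m$ outputs the least index $j$ for which $T^j_{c,d}(\relu(m-dH_j\one))\ne\top$.
It then brings its emitted counts up to
\[
F_{c,d}(m):=H_j\one+T^j_{c,d}\bigl(\relu(m-dH_j\one)\bigr).
\]
If there is no such index, it does nothing.
The set of $m$ for which an index exists is closed downward.
On this set the index is nondecreasing, and so is $F_{c,d}$, because $H_j+K_j<H_{j+1}$.

Let $\nu$ satisfy~\eqref{eq:pass} for $T^J$, and put $\bar\nu_i:=H_J\one+\nu_i$.
At $m=\sum_{p\in\cN_i}\bar\nu_p$ the index of agent $i$ exists and is at most $J$, and $F_i(m)\le\bar\nu_i$.
By induction on the deliveries, the emitted counts never exceed $\bar\nu$, and all indices exist and are at most $J$.
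This proves (i), so every execution is finite.

Let $j$ be the smallest index at the end of an execution.
Every agent has then emitted at least $H_j$ spikes of each kind.
Suppose that some index is larger than $j$.
By strong connectivity, some agent $i$ of index $j$ has an in-neighbor of larger index.
Its received counts $m_i$ therefore satisfy
\[
m_i-d_iH_j\one\ge(H_{j+1}-H_j)\one=(D_jK_j+1)\one ,
\]
so that it rejects $T^j$, a contradiction.
Thus all agents have index $j$, and the final counts minus $H_j\one$ satisfy~\eqref{eq:pass} for $T^j$ with equality.
Hence $j=J$.
\hfill$\square$
\end{pf}

\subsection{Unsigned spikes}

In this subsection $\cC$ is finite, and tasks are defined on the set $\cP$ of populations that have at least three agents and in which every type occurs.
We call $\Phi$ a \emph{weighted vote} if there are $q\ge1$, weights $\omega(c)\in\R^q$, and outcomes $\beta_+,\beta_-$ with the following property.
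For each $u\in\cP$ the vector $\sum_cu_c\omega(c)$ is nonzero, and $\Phi(u)$ is $\beta_+$ or $\beta_-$ according to its lexicographic sign.
For example, majority over $\cC=\{0,1\}$, with ties going to $1$, has weights $\omega(0)=(-1,1)$ and $\omega(1)=(1,1)$.

The obstruction for unsigned spikes is the following.
When two groups of agents are wired together alternately, one group fires no more than the other.
Any number of copies of the quieter group can then be inserted without being noticed far away.

\begin{lem}\label{lem:pump}
Let $\Phi$ be frequency-based.
Suppose that an unsigned protocol computes $\Phi$ within $\delta$ on the undirected networks of maximum degree at most three.
Then, for all $u,v\in\cP$,
\[
\min_{z\in\{u,v\}}\dist\bigl(\Phi(u+v),\Phi(z)\bigr)\le2\delta .
\]
\end{lem}

\begin{pf}
Choose $k\ge2$ so large that $u':=ku-v$ and $v':=kv-u$ belong to $\cP$.
Then
\begin{equation}\label{eq:extrapolate}
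\begin{gathered}
u'+v'=(k-1)(u+v),\\
ku'+v'=(k^2-1)u,\qquad u'+kv'=(k^2-1)v .
\end{gathered}
\end{equation}
Let $\mathsf U$ and $\mathsf V$ be undirected paths with populations $u'$ and $v'$, and call one end of each path its root.
A cyclic word of length at least three in the letters $\mathsf U,\mathsf V$ defines a network: take one copy of the corresponding path for each letter, and join the roots in a cycle.
All roots have degree three.
The \emph{role} of an agent is its letter together with its position on the path.

Consider first the alternating networks $(\mathsf{UV})^R$, $R\ge2$.
By induction, the iterates~\eqref{eq:iteration} at an agent depend only on its role, and not on $R$.
So each role has a total $\nu^*\in\Z_{\ge0}\cup\{\infty\}$.
Exchanging $u$ and $v$ if necessary, we may assume that the total of a $\mathsf U$-root is at most that of a $\mathsf V$-root.

Let $m(l)$ be the sum of the $l$-th iterates over the neighbors of a $\mathsf U$-root, and let $m^*:=\lim_l m(l)$.
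By Lemma~\ref{lem:least}, such a root receives $m^*$ spikes.
Write $o(m)$ for its output after $m$ spikes, and fix $\varepsilon>0$.
By~\eqref{eq:frequency} and~\eqref{eq:extrapolate}, the correct output on an alternating network is $\Phi(u+v)$.
Hence there is an $l$ such that
\begin{equation}\label{eq:window}
\dist\bigl(o(m),\Phi(u+v)\bigr)\le\delta+\varepsilon
\end{equation}
for all integers $m$ with $m(l)\le m\le m^*$.
If $m^*$ is finite, we take $l$ with $m(l)=m^*$.
Otherwise we use the definition of the upper limit.

Now consider the network $(\mathsf{UV})^R\mathsf U^{R(k-1)}$, whose population is $R(k^2-1)u$.
Assign to each agent the total that its role has in the alternating networks.
Every $\mathsf V$-root still lies between two $\mathsf U$-roots.
The only change is that some $\mathsf U$-roots have a $\mathsf U$-root as a neighbor in place of a $\mathsf V$-root, and this does not increase their input.
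The assignment is therefore a supersolution.
By Lemma~\ref{lem:least}, every $\mathsf U$-root receives at most $m^*$ spikes.

On the other hand, the $l$-th iterate at an agent depends only on the part of the network within distance $l$ of it.
For large $R$, a $\mathsf U$-root in the middle of the alternating stretch therefore receives at least $m(l)$ spikes.
Its outputs eventually satisfy~\eqref{eq:window}, and they are also eventually within $\delta+\varepsilon$ of $\Phi(u)$.
Thus $\dist(\Phi(u+v),\Phi(u))\le2\delta+2\varepsilon$, where $\varepsilon>0$ was arbitrary.
\hfill$\square$
\end{pf}

The following theorem shows that this is the only obstruction.
The passage from a condition on merged populations to weights is in the spirit of Young's characterization of scoring rules~\cite{young}.

\begin{thm}\label{thm:unsigned}
Let $\cC$ be finite, and let $\Phi$ be a task on the set $\cP$ of populations in which every type occurs.
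The following are equivalent.
\begin{enumerate}
\item[(a)] Some unsigned protocol computes $\Phi$ on all undirected networks of maximum degree at most three.
\item[(b)] $\Phi(u+v)\in\{\Phi(u),\Phi(v)\}$ for all $u,v\in\cP$.
\item[(c)] $\Phi$ is a weighted vote.
\item[(d)] Some unsigned protocol computes $\Phi$ quiescently on all networks satisfying Assumption~\ref{asm:graph}.
\end{enumerate}
\end{thm}

\begin{pf}
Clearly (d) implies (a).
By~\eqref{eq:frequency} and Lemma~\ref{lem:pump} with $\delta=0$, (a) implies (b).

\emph{(b) implies (c).}
Induction on $k$ gives~\eqref{eq:frequency}.
So $\Phi$ extends by scaling to $\Q_{>0}^{\cC}$, where (b) still holds.
Call a subset of $\Q_{>0}^{\cC}$ a \emph{cone} if it is closed under positive rational combinations.
By (b), every level set of $\Phi$ is a cone, and so is its complement.

Two disjoint nonempty cones have disjoint real convex hulls.
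Indeed, a common point of the hulls would solve a finite system of linear equations and inequalities with rational coefficients, and that system would also have a rational solution.
By the separation theorem, there is a real linear form that is nonnegative on the first cone, nonpositive on the second, and not identically zero on their span.

A constant task is a weighted vote, so suppose that $\Phi$ is not constant.
For each value $\beta$ of $\Phi$, let $\psi_\beta\ne0$ separate its level set from the complement.
Then
\begin{equation}\label{eq:forms}
\psi_\beta(u)>0\ \Rightarrow\ \Phi(u)=\beta\ \Rightarrow\ \psi_\beta(u)\ge0 .
\end{equation}
Since $\psi_\beta$ is nonnegative at some point of the open orthant, it is positive on a nonempty open subset of that orthant.

Take two distinct values $\beta,\beta'$ and write $\psi,\psi'$ for their forms.
Let $u,v\in\Q_{>0}^{\cC}$ satisfy $\psi(u)>0$ and $\psi'(v)>0$, so that $\psi'(u)\le0$ and $\psi(v)\le0$.
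At the rational points of the segment from $u$ to $v$, the task takes only the values $\beta$ and $\beta'$.
By~\eqref{eq:forms} and density, $\psi$ and $\psi'$ are nowhere both positive and nowhere both negative on the segment.
One decreases along it and the other increases, so they vanish at the same point.
This gives
\[
\psi(u)\,\psi'(v)=\psi'(u)\,\psi(v).
\]
Fixing $u$ and letting $v$ range over the rational points of an open set, we see that $\psi'$ is a negative multiple of $\psi$.
Three nonzero forms cannot be pairwise negative multiples of one another.
Hence $\Phi$ has exactly two values, $\beta_+$ and $\beta_-$.

Put $\psi_1:=\psi_{\beta_+}$.
Given $\psi_1,\dots,\psi_l$, let $Z_l$ be their common zero set in $\Q_{>0}^{\cC}$.
If both values occur on $Z_l$, let $\psi_{l+1}$ separate the $\beta_+$ part of $Z_l$ from the $\beta_-$ part.
The span of $Z_{l+1}$ is then smaller than that of $Z_l$, so eventually at most one value occurs.
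At that point we append the form $\pm\sum_cu_c$, with the sign of the remaining value, or with either sign if $Z_l$ is empty.
The coefficients of $u_c$ in these forms are weights $\omega(c)$ for $\Phi$.

\emph{(c) implies (d).}
Fix a balanced network $\cG$ with population $u\in\cP$.
We construct a test that $\cG$ passes, and such that every balanced network with population $v\in\cP$ that passes it has $\Phi(v)=\Phi(u)$.
This suffices.
There are countably many networks $\cG$, so Lemma~\ref{lem:tests} applies to the list of all their tests, and an agent can output the value of $\Phi$ attached to its current index.

Negating the weights and exchanging the names of the outcomes if necessary, we may assume that $\bar\omega:=\frac1N\sum_i\omega(c_i)$ is lexicographically negative.
By Lemma~\ref{lem:spread}, applied to each coordinate, there are $a_i\in\R^q$ with
\begin{equation}\label{eq:potential}
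d_ia_i-\sum_{p\in\cN_i}a_p-\omega(c_i)=-\bar\omega,\qquad i\in\cN .
\end{equation}
Let $D:=\max_id_i$, and consider the finitely many vectors
\begin{equation}\label{eq:local}
d\,a_{b_0}-a_{b_1}-\dots-a_{b_d}-\omega(c),
\end{equation}
where $1\le d\le D$, $c\in\cC$, and $b_0,\dots,b_d\in\cN$.

We claim that $a_b$ and $\omega(c)$ can be replaced by integers $\tilde a_b$ and $\tilde\omega(c)$ in such a way that the sign of each expression~\eqref{eq:local} equals its former lexicographic sign.
Taking inner products with $(1,\epsilon,\dots,\epsilon^{q-1})$, for small $\epsilon>0$, gives real numbers with this property.
The requirements form a finite homogeneous system of linear equations and strict inequalities with integer coefficients.
Such a system has a rational solution if it has a real one, and scaling makes the solution integral.
This proves the claim.
Adding a constant to all $\tilde a_b$, we may assume that they are nonnegative.

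Put $K:=\max_b\tilde a_b$ and
\[
T_{c,d}(m):=\min\{\tilde a_b:\ d\,\tilde a_b\ge m+\tilde\omega(c)\},
\]
with $\min\varnothing:=\top$.
By~\eqref{eq:potential}, $\cG$ passes this test with $\nu=\tilde a$.
Conversely, suppose that a balanced network with population $v\in\cP$ passes it, and take a solution of~\eqref{eq:pass} with equality.
For each agent $i$ of that network we have $\nu_i=\tilde a_{b(i)}$ for some agent $b(i)$ of $\cG$, and
\[
d_i\tilde a_{b(i)}-\sum_{p\in\cN_i}\tilde a_{b(p)}-\tilde\omega(c_i)\ge0 .
\]
The same expressions without tildes are therefore lexicographically nonnegative, and so is their sum over $i$.
By balance, that sum is $-\sum_cv_c\omega(c)$.
Hence $\Phi(v)=\beta_-=\Phi(u)$.
\hfill$\square$
\end{pf}

Lemma~\ref{lem:pump} also limits approximation.
The simplest contractive blended dynamics has $f_i=c_i-x_i$, and its equilibrium is the average of the $c_i$.

\begin{cor}\label{cor:average}
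Let $\cC=\{0,1\}$.
The least $\delta$ for which an unsigned protocol computes the average of the $c_i$ within $\delta$, on all balanced networks with population in $\cP$, is $1/4$.
\end{cor}

\begin{pf}
Lemma~\ref{lem:pump} with $u=(k,1)$ and $v=(1,k)$ gives $2\delta\ge\frac12-\frac1{k+1}$ for every $k\ge2$.
By Theorem~\ref{thm:unsigned}, the majority vote with outcomes $1/4$ and $3/4$ is computable, and its error is at most $1/4$.
\hfill$\square$
\end{pf}

\begin{rem}\label{rem:trajectories}
The proof of Lemma~\ref{lem:pump} uses arbitrarily large networks, so it says nothing when a bound on $N$ is known.
For trajectories there is a simpler obstruction that holds even on a known graph.
With unsigned spikes, the outputs of an agent form an initial segment of a sequence determined by its own type and in-degree.
The other agents decide only where this sequence stops.
\end{rem}

\subsection{Signed spikes}

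We now let $\cC$ be any countable set.
The \emph{views} of an agent~\cite{yk,bv} are defined by
\[
V_i^0:=(c_i,d_i),\qquad V_i^{l+1}:=\bigl(V_i^l,\{\!\{V_p^l:p\in\cN_i\}\!\}\bigr),
\]
where the double braces denote a multiset.
Two agents, possibly in different networks, are \emph{indistinguishable} if their views agree at every depth $l$.
Suppose that deterministic anonymous agents broadcast arbitrary messages in synchronous rounds.
By induction, the state of agent $i$ after $l$ rounds is a function of $V_i^l$.
An agent that knows all its views therefore knows everything that any such algorithm could tell it.

The idea of the next proof is that positive spikes raise a lower bound on a number, while negative spikes reduce an upper bound on it.
Sending a quantity together with its complement is a familiar device in delay-insensitive codes~\cite{verhoeff}.
Here it must work for sums over unidentified senders and without acknowledgments.

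\begin{thm}\label{thm:signed}
Let $\cC$ be countable.
There is one signed protocol with the following property on every network, balanced or not.
Every execution is finite, and the last output of each agent $i$ is a network together with an agent of that network which is indistinguishable from $i$.
\end{thm}

\begin{pf}
Fix a candidate network $\cG'$ with $N'$ agents and largest in-degree $D$.
We use the letter $b$ for its agents.
List the pairs $(l,V)$ in which $0\le l<N'$ and $V$ is a view of depth $l$ that occurs in $\cG'$.
Give each pair its own digit position in base $D+1$, with smaller depths in more significant positions.
Let $\gamma_b$ be the integer that has digit $1$ at the positions $(l,V_b^l)$ and digit $0$ elsewhere.
Adding at most $D$ of these integers produces no carry, so the digits of the sum count the views of the summands.

Put $K:=\max_b\gamma_b$, and let $\sigma_b$ be the sum of $\gamma$ over the in-neighbors of $b$.
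For $m=(m_+,m_-)$, let $B_{c,d}(m)$ be the set of agents $b$ of type $c$ and in-degree $d$ that satisfy
\[
m_+\le\sigma_b\le dK-m_- .
\]
With $B=B_{c,d}(m)$, define
\[
T_{c,d}(m):=\Bigl(\min_{b\in B}\gamma_b,\ K-\max_{b\in B}\gamma_b\Bigr),
\]
and set $T_{c,d}(m):=\top$ if $B$ is empty.
The set $B$ shrinks as $m$ grows, so $T$ is a test.
The network $\cG'$ passes it with $\nu_b=(\gamma_b,K-\gamma_b)$, since each $b$ then belongs to its own set $B$.

Now let a network $\cG$ satisfy~\eqref{eq:pass} for this test with equality, and let $B_i\ne\varnothing$ be the set formed by agent $i$.
We claim that
\begin{equation}\label{eq:views}
V_b^l=V_i^l\qquad\text{for all }i,\ b\in B_i,\ l\le N' .
\end{equation}
This holds at depth $0$ by definition.
Suppose that it holds up to depth $l<N'$.
For each agent $p$ of $\cG$, let $\underline b_p$ and $\overline b_p$ minimize and maximize $\gamma$ over $B_p$.
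Equality in~\eqref{eq:pass} shows that every $b\in B_i$ satisfies
\[
\sum_{p\in\cN_i}\gamma_{\underline b_p}\le\sigma_b\le\sum_{p\in\cN_i}\gamma_{\overline b_p}.
\]
At each position of depth at most $l$, the two outer sums have the same digit, namely the number of in-neighbors of $i$ that have the corresponding view.
These are the leading positions, so $\sigma_b$ has the same digits there.
The in-neighbors of $b$ and of $i$ therefore have the same multiset of views of depth $l$, and $V_b^{l+1}=V_i^{l+1}$.
This proves~\eqref{eq:views}.

The extension to all depths is standard~\cite{norris,bv}, and we include it for completeness.
The partition of $\cG'$ by views is refined as the depth grows, and once it fails to change it never changes again.
Hence two agents of $\cG'$ with the same view of depth $N'-1$ are indistinguishable.
Choose any $b(i)\in B_i$ for each $i$.
By~\eqref{eq:views}, there is a bijection $p\mapsto p'$ from the in-neighbors of $i$ to those of $b(i)$ that preserves views of depth $N'-1$.
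It follows that $p'$ and $b(p)$ are indistinguishable.
If $V_i^l=V_{b(i)}^l$ for all $i$, then $V_p^l=V_{p'}^l$, and so $V_i^{l+1}=V_{b(i)}^{l+1}$.
By induction, $i$ and $b(i)$ are indistinguishable.

Finally, apply Lemma~\ref{lem:tests} to the tests of all the countably many candidates.
The actual network passes its own test, so every execution is finite.
Let each agent output the candidate attached to its current index, together with an element of its current set $B$.
By parts (ii) and (iii) of the lemma, the last outputs are as claimed.
\hfill$\square$
\end{pf}

\begin{cor}\label{cor:frequency}
Let $\cC$ be countable.
A task is computable by a signed protocol on all networks satisfying Assumption~\ref{asm:graph} if and only if it is frequency-based.
It is then computable quiescently.
\end{cor}

\begin{pf}
Necessity is~\eqref{eq:frequency}.
For sufficiency, use the protocol above with balanced candidates only.
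Fix a type $c$, and let $x_i:=1$ if $c_i=c$ and $x_i:=0$ otherwise.
By induction, $(\cL^lx)_i$ is a function of $V_i^l$.
Hence $(e^{-t\cL}x)_i$ is the same for indistinguishable agents, and so is its limit, which is the proportion of type $c$.
The final candidate therefore has the same proportions as the actual network, and the agents output $\Phi$ of any population with these proportions.
\hfill$\square$
\end{pf}

If the types index vector fields, every agent thus ends up with the exact field $\bar f$, and the network falls silent.
The construction is a statement about what is possible: the number of spikes it uses can be enormous.
Section~4 gives a polynomial bound for the median.

\subsection{Self-timed coupling}

We next allow arbitrary real data, which finitely many spikes cannot convey.
As in~\cite{jang}, each of the $n$ state components has its own signed channel, so that $r=2n$.

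\begin{asm}\label{asm:growth}
Each $f_i:[0,\infty)\times\R^n\to\R^n$ is continuous in $t$ and satisfies $\|f_i(t,x)\|\le L_f\|x\|+m_0$.
\end{asm}

The agents proceed in steps $j=1,2,\dots$, with spike amplitude $\alpha_j:=j^{-1/3}$ and with one of the two step lengths
\begin{equation}\label{eq:steps}
h_j:=\frac1{j\ln(j+1)}\qquad\text{or}\qquad h_j:=\frac\eta j ,
\end{equation}
where $\eta>0$ and $12\eta L_f\le1$.
The first choice needs no prior knowledge at all.
Put $t_1:=0$ and $t_{j+1}:=t_j+h_j$, so that $t_j\to\infty$.

Agent $i$ starts from any state $x_i(1)\in\R^n$ and any membrane potential $\xi_i(1)\in[-1,1]^n$.
It begins step $j$ by computing $\phi_i(j):=\sat(\alpha_jx_i(j))$ and emitting one spike on each channel.
The vector $y_i(j)\in\{\pm1\}^n$ of their signs has entry $+1$ exactly where $\xi_i(j)+\phi_i(j)$ is nonnegative.
The potential becomes
\begin{equation}\label{eq:membrane}
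\xi_i(j+1):=\xi_i(j)+\phi_i(j)-y_i(j),
\end{equation}
which again lies in $[-1,1]^n$.
The agent then waits until it holds $d_i$ unused spikes on every channel.
It uses up the $d_i$ earliest arrivals on each channel, forms the vector $\rho_i(j)\in\Z^n$ of their signed sums, and completes the step with
\begin{equation}\label{eq:update}
\begin{aligned}
x_i(j+1)&:=x_i(j)+I_i(j)+\alpha_j\bigl(\rho_i(j)-d_i\phi_i(j)\bigr),\\
I_i(j)&:=\int_{t_j}^{t_{j+1}}f_i\bigl(t,x_i(j)\bigr)\,dt .
\end{aligned}
\end{equation}
It then begins step $j+1$ at once.

The waiting rule resembles a synchronizer~\cite{awerbuch}, but the agent cannot tell from which neighbor or from which step a spike comes.
All the spikes used in one step may come from a single neighbor.
The next lemma shows that the resulting errors do not accumulate.

\begin{lem}\label{lem:backlog}
Under Assumption~\ref{asm:graph}, in every execution each agent completes infinitely many steps, and
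\[
e_i(j):=\sum_{l<j}\Bigl(\sum_{p\in\cN_i}\phi_p(l)-\rho_i(l)\Bigr)
\]
satisfies $\|e_i(j)\|\le2d_i(N|\mathcal E|+1)$ for all $j$.
\end{lem}

\begin{pf}
Suppose that some agents wait forever, and choose one that does so at the smallest step $j$.
All its in-neighbors begin step $j$, so it eventually receives $d_ij$ spikes on each channel and completes that step.
This is a contradiction.

At any moment, let $g_i$ be the number of steps that agent $i$ has begun.
On each channel it has emitted $g_i$ spikes and used $d_i(g_i-1)$.
Hence $d_i(g_i-1)\le\sum_{p\in\cN_i}g_p$, that is, $(\cL g)_i\le d_i$.
By Lemma~\ref{lem:spread}, any two entries of $g$ differ by at most $\kappa:=N|\mathcal E|$.

Fix a channel.
The $d_ij$ spikes that agent $i$ uses in steps $1,\dots,j$ were therefore emitted in steps $1,\dots,j+\kappa$ of its in-neighbors.
At most $d_i\kappa$ of them come from steps after $j$.
Equally many of the $d_ij$ spikes from steps $1,\dots,j$ are not among them.
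Thus
\[
\Bigl\|\sum_{l\le j}\Bigl(\sum_{p\in\cN_i}y_p(l)-\rho_i(l)\Bigr)\Bigr\|\le2d_i\kappa .
\]
By~\eqref{eq:membrane}, the partial sums of $\phi_p-y_p$ have norm at most $2$, and the bound follows.
\hfill$\square$
\end{pf}

The jump-invariant coordinate of~\cite{jang} adds to the state what is stored in the neighbors' membranes.
We also add what is still in transit or unused, and set
\begin{equation}\label{eq:w}
w(j):=x(j)+\alpha_je(j)=x(j)+O(j^{-1/3}).
\end{equation}
Since $\alpha_{j+1}-\alpha_j=O(j^{-4/3})$, equation~\eqref{eq:update} becomes
\begin{equation}\label{eq:wdynamics}
w(j+1)=w(j)+I(j)-\alpha_j\cL\phi(j)+O(j^{-4/3}).
\end{equation}
Here and below, implied constants may depend on the network, the vector fields, the step lengths, and the initial states, but not on the execution.

\subsection{Exact convergence to the blended dynamics}

The argument combines two known devices: diminishing gains on two time scales, as in quantized distributed optimization~\cite{doan}, and the shadowing of rapidly improving pseudotrajectories~\cite{benaim}.
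Let $\bar w(j):=\frac1N\sum_iw_i(j)$.

\begin{lem}\label{lem:sync}
Under Assumptions~\ref{asm:graph} and~\ref{asm:growth}, we have $x(j)=O(j^{1/12})$ and
\begin{align}
x_i(j)&=\bar w(j)+O(j^{-1/4}),\label{eq:sync}\\
\bar w(j+1)&=\bar w(j)+\frac1N\sum_iI_i(j)+O(j^{-4/3}).\label{eq:mean}
\end{align}
\end{lem}

\begin{pf}
Equation~\eqref{eq:mean} follows from~\eqref{eq:wdynamics} and balance.
By~\eqref{eq:w}, replacing $\phi(j)$ by $\sat(\alpha_jw(j))$ in~\eqref{eq:wdynamics} causes an error $O(1/j)$.
Once $\alpha_j^2\max_id_i\le1$, the map $w\mapsto w-\alpha_j\cL\sat(\alpha_jw)$ is nondecreasing in every entry and fixes constant vectors, so it does not increase $\|w\|$.
Also $L_fh_j\le1/(12j)$ for large $j$.
Therefore
\[
\|w(j+1)\|\le\Bigl(1+\frac1{12j}\Bigr)\|w(j)\|+O(1/j),
\]
and both $w(j)$ and $x(j)$ are $O(j^{1/12})$.

It follows that the saturation is inactive for large $j$ and that $I(j)=O(j^{-11/12})$.
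The disagreement $z(j):=w(j)-\one\otimes\bar w(j)$ then satisfies $z(j+1)=z(j)-\alpha_j^2\cL z(j)+O(j^{-11/12})$.
Hence, for large $j$ and some constant $C$,
\[
\|z(j+1)\|_2\le\Bigl(1-\frac{\lambda_2}2j^{-2/3}\Bigr)\|z(j)\|_2+Cj^{-11/12}.
\]
Since $j^{-1/4}-(j+1)^{-1/4}=O(j^{-5/4})$, induction gives $\|z(j)\|_2\le C'j^{-1/4}$ for a sufficiently large $C'$.
Together with~\eqref{eq:w}, this proves~\eqref{eq:sync}.
\hfill$\square$
\end{pf}

\begin{thm}\label{thm:dynamic}
Let Assumptions~\ref{asm:graph} and~\ref{asm:growth} hold, and let each $f_i(t,\cdot)$ be $L_f$-Lipschitz in the maximum norm.
For all initial states and every execution of the protocol~\eqref{eq:steps}--\eqref{eq:update}, there is a solution $s$ of the blended dynamics~\eqref{eq:blended} such that
\[
\|x_i(j)-s(t_j)\|=O(j^{-1/4}),\qquad i\in\cN .
\]
The implied constant does not depend on the execution.
\end{thm}

\begin{pf}
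Let $s_j$ be the solution of~\eqref{eq:blended} with $s_j(t_j)=\bar w(j)$.
It exists on $[0,\infty)$ because $\bar f$ is globally Lipschitz.
On $[t_j,t_{j+1}]$ it moves by $O(j^{-11/12})$, so by~\eqref{eq:sync} it stays within $O(j^{-1/4})$ of every $x_i(j)$.
The Lipschitz condition and~\eqref{eq:mean} give
\[
\|s_{j+1}(t_{j+1})-s_j(t_{j+1})\|=O(j^{-5/4}).
\]
For large $j$ and all $l\ge j$ we have $e^{L_f(t_{l+1}-t_j)}=O((l/j)^{1/12})$.
Gronwall's inequality, applied backward in time, yields
\begin{align*}
\sum_{l\ge j}\|s_{l+1}(t_j)-s_l(t_j)\|&=O\Bigl(j^{-1/12}\sum_{l\ge j}l^{-7/6}\Bigr)\\
&=O(j^{-1/4}).
\end{align*}
By continuous dependence on initial values, $s_l$ therefore converges pointwise to a solution $s$, and $\|s(t_j)-\bar w(j)\|=O(j^{-1/4})$.
Now apply~\eqref{eq:sync}.
\hfill$\square$
\end{pf}

The solution $s$ may depend on the execution.
If~\eqref{eq:blended} is contractive, as assumed in~\cite{jang,jeong}, all its solutions approach one another, and the agents converge to each of them.
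The price of exactness is that $t_j$ grows at most logarithmically in the number of spikes.
The theorem therefore does not replace the real-time tracking bound of~\cite{jang}.

\section{An example: the distributed median solver}

The median solver of~\cite{median} has $n=1$ and
\begin{equation}\label{eq:median}
f_i(x)=\sgn(c_i-x).
\end{equation}
It is simulated in~\cite{jang}, where a convergence proof for spike coupling is left open.

Unsigned spikes cannot solve this problem in our model.
For $\cC=\{1,2,3\}$, the populations $u=(3,1,1)$, $v=(1,1,3)$, and $u+v$ have the unique medians $1$, $3$, and $2$.
By Lemma~\ref{lem:pump}, every unsigned protocol has worst-case error at least $1/2$.
With signed spikes and integer data, the median is found exactly at polynomial cost.

\begin{prop}\label{prop:finite}
Let $\cC=\{1,\dots,Q\}$.
There is one signed protocol that computes the median quiescently on all networks that satisfy Assumption~\ref{asm:graph} and have odd $N$.
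Each agent emits $O(QN^6)$ spikes, with an absolute implied constant.
\end{prop}

\begin{pf}
For $M=1,2,4,\dots$ and, for each $M$, for $\theta=1,\dots,Q$, we test whether the blended vector field points toward $\theta$ from both sides.
For $\ell\in\{+1,-1\}$ put $\omega_\ell(c):=\ell\sgn(c-\theta-\ell/2)$.
Take $D:=M$, $K:=M^2$, and
\[
T_{c,d}(m)_\ell:=\relu\Bigl(\Bigl\lceil\frac{m_\ell+M\omega_\ell(c)}d\Bigr\rceil\Bigr),
\]
with rejection if either entry exceeds $K$.
A network passes exactly when its in-degrees are at most $M$ and there are $\nu_\ell\in\{0,\dots,K\}^N$ with
\begin{equation}\label{eq:mediantest}
(\cL\nu_\ell)_i\ge M\omega_\ell(c_i),\qquad i\in\cN,\quad\ell=\pm1 .
\end{equation}
Summing over $i$ gives $\sum_i\omega_\ell(c_i)\le0$ for both signs, so $\theta$ must be the median.

Conversely, let $\theta$ be the median and $M\ge N^2$.
Since $N$ is odd, the average $\bar\omega_\ell$ of the $\omega_\ell(c_i)$ is at most $-1/N$.
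By Lemma~\ref{lem:spread}, there is $a\in\R^N$ with $(\cL a)_i=M(\omega_\ell(c_i)-\bar\omega_\ell)$ and $\min_ia_i=0$.
Fewer than $N/2$ entries of $\cL a$ are positive, and each is at most $2M$.
The same lemma therefore gives $\max_ia_i\le MN^2\le K$.
For $\nu_\ell:=\lceil a\rceil$ we obtain
\[
(\cL\nu_\ell)_i\ge(\cL a)_i-d_i\ge M\omega_\ell(c_i)+\frac MN-d_i ,
\]
which implies~\eqref{eq:mediantest}.
Thus a test with $M<2N^2$ is passed.
Lemma~\ref{lem:tests} gives the protocol, and it bounds the number of spikes of each sign by the sum of $Q(M^3+1)$ over the powers of two $M<2N^2$.
\hfill$\square$
\end{pf}

For real data we use the self-timed coupling.
Let $[c^-,c^+]$ be the interval of medians, which is a single point when $N$ is odd.

\begin{prop}\label{prop:real}
Under Assumption~\ref{asm:graph}, for any $c_i\in\R$, every execution of~\eqref{eq:steps}--\eqref{eq:update} with the fields~\eqref{eq:median} satisfies $\dist(x_i(j),[c^-,c^+])=O(j^{-1/4})$ for all $i$.
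\end{prop}

\begin{pf}
Assumption~\ref{asm:growth} holds with $L_f=0$.
By Lemma~\ref{lem:sync}, there is $C$ with $|x_i(j)-\bar w(j)|\le Cj^{-1/4}$.
Put $\delta_j:=\bar w(j)-c^+-Cj^{-1/4}$, and let $j$ be large.

If $\delta_j>0$, all states exceed $c^+$.
More than half of the $c_i$ are at most $c^+$, so~\eqref{eq:mean} gives
\[
\delta_{j+1}\le\delta_j-\frac{h_j}N+O(j^{-5/4})\le\delta_j-\frac{h_j}{2N}.
\]
If $\delta_j\le0$, then $\delta_{j+1}\le O(1/j)\le(j+1)^{-1/4}$.
Since $\sum_jh_j=\infty$, the second case eventually occurs.
From then on, $\delta_j\le j^{-1/4}$ by induction, because $h_j/(2N)\ge j^{-1/4}-(j+1)^{-1/4}$.
The argument at $c^-$ is symmetric.
\hfill$\square$
\end{pf}

\begin{rem}
The same drift argument applies to the delay-free network of~\cite{jang}, with amplitude $\alpha$ and gain $k$.
By~\cite[Lemma~3]{jang}, whose proof does not use continuity of $f$, that network has a coordinate $w$ which is unchanged at jumps and satisfies $\dot w=f-k\cL x$ and $\|w-x\|_2\le c_w\alpha$, where $c_w$ depends only on the graph.
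Consider any solution defined for all $t\ge0$, allowing $\sgn(0)\in[-1,1]$.
The norm of $z=w-\bar w\one$ has derivative at most $-k\lambda_2\|z\|_2+\sqrt N+k\|\cL\|_2c_w\alpha$ almost everywhere.
Hence the upper limit of $|x_i-\bar w|$ is at most
\[
\varepsilon:=\frac{\sqrt N}{k\lambda_2}+\Bigl(1+\frac{\|\cL\|_2}{\lambda_2}\Bigr)c_w\alpha .
\]
Moreover, $\dot{\bar w}\le-1/N$ when all states exceed $c^+$, and $\dot{\bar w}\ge1/N$ when all lie below $c^-$.
It follows that $\limsup_{t\to\infty}\dist(x_i,[c^-,c^+])\le2\varepsilon$.
\end{rem}

\section{Conclusion}

For deterministic clockless agents on balanced anonymous networks of unknown size, the sign of a spike decides what can emerge.
When finitely many types are all present, unsigned spikes compute exactly the weighted votes.
Signed spikes compute every frequency-based task over countably many types, and the network then falls silent.
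With a self-timed coupling they also reproduce, in the limit, an exact solution of the blended dynamics for any globally Lipschitz vector fields.

Three questions remain open.
We do not know whether Theorem~\ref{thm:unsigned} persists for agents that can also fire on a timer while delays remain unbounded.
The theorem constrains each set of occurring types separately, and we have not determined how the votes for different sets can be combined.
Finally, our positive results assume that no spike is lost and that the counters start from their prescribed values, and it would be useful to know how far these assumptions can be relaxed.

\end{document}
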